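# Strong periodic detectability of labeled timed automata is undecidable with two clocks and Ackermann-hard with one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed system is strongly periodically detectable (SPD) if there is a number $t$, called a period, such that along every run its current state can be determined at least once in any $t$ consecutive observations. Zhang proved that SPD can be verified in 2-EXPTIME for labeled weighted automata over $(\mathbb Q^k,+)$, which include a class of one-clock timed automata. For general labeled timed automata, the same paper proved that strong detectability is PSPACE-complete and that SPD is PSPACE-hard. We show that neither upper bound extends to SPD of timed automata.

Firstly, SPD is undecidable, and in fact $\Sigma^0_1$-complete, already for automata with two states, two clocks and a single, observable event. In this class the least period has no computable bound. Secondly, for automata with one clock and with unobservable events, SPD is Ackermann-hard, so it has no primitive recursive verification algorithm. Both lower bounds hold for deadlock-free and divergence-free automata. Decidability for one clock remains open.

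## 1 Introduction

### 1.1 Background and motivation

Detectability asks whether the outputs of a system reveal its current state [2]. *Strong detectability* (SD) requires that, after a bounded number of outputs, they always do. *Strong periodic detectability* (SPD) requires that they do so repeatedly, with bounded gaps.

For finite-state automata, both properties can be verified by following two candidate states at a time. Zhang [1] extended this principle to labeled weighted automata, using a self-composition for SD and a detector for SPD. For labeled timed automata, [1] gives a PSPACE algorithm for SD and proves the two weak notions of detectability undecidable. SPD is the only one of the four notions whose decidability is left unsettled there.

The difficulty is that a state estimate does not mention clock values. Many runs can share a state, each holding different information in its clocks, and then become visible one after another.

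**Example 1.** Take two states $q_0,q_1$, with $q_0$ initial, one clock $x$ and one observable event. Each state has two unguarded edges to $q_0$, one of which resets $x$, and an edge to $q_1$ with guard $x=1$. Let events occur at times
$$0<\alpha_1<\dots<\alpha_t<1+\alpha_1<\dots<1+\alpha_t<2.$$
After each of the last $t$ events the estimate is $\{q_0,q_1\}$. However, no run is in $q_1$ after two of these events. So $t$ different runs are needed to witness the $t$ ambiguous estimates.

We use this effect to let consecutive observations check different parts of one large object.

### 1.2 Literature review

For deadlock-free and divergence-free finite-state automata, SD and SPD can be verified in polynomial time [3] and are NL-complete [4]. Balun and Masopust [5] proved that the periodic property becomes PSPACE-complete when only specified pairs of states must be distinguished. This is the closest untimed analogue of our results, because configurations that differ only in their clocks need not be distinguished.

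Weighted automata over $(\mathbb Q_{\ge0},+)$ are one-clock timed automata with point guards and a reset on every edge. Their SPD is in 2-EXPTIME [1]. With interval guards and a reset on every edge, observers are still computable in elementary time [6]. Dong, Zhang, Li and Yin [7] study strong, weak and delayed detectability of general timed automata. To our knowledge, the best previous lower bound for SPD of timed automata is the PSPACE-hardness in [1].

Universality of timed automata is undecidable [8], even with one state and one event if the number of clocks is unrestricted [9]. With one clock it is not primitive recursive [10]. These results do not transfer directly to SPD. Ambiguity asserts that certain runs exist, whereas non-universality asserts that none does. Moreover, a stretch of ambiguous estimates may begin after an arbitrary history.

We use several earlier ideas. Storing control information in clocks appears in [9]. The correspondence between fractional parts of time and ordered data is developed in [11]. Our one-clock bound uses the yardstick method, as applied to machines with insertion errors by Bouyer et al. [12]. It also uses the familiar fact that errors of one kind must stop when storage is bounded (cf. [14]). The closest Ackermann lower bound is that of Lazić, Ouaknine and Worrell [13] for fair termination of such machines. We need to bound the total number of steps without any fairness assumption, and we give a direct construction for this.

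### 1.3 Contributions of the paper

1. We prove that SPD of labeled timed automata is $\Sigma^0_1$-complete, already with two states, two clocks and one observable event (Theorem 2). Hence the algorithm for SD in [1] has no counterpart for SPD. The numbers of states and events are the least possible.
2. We prove that SPD is Ackermann-hard for one-clock automata with unobservable events (Theorem 3). Hence the 2-EXPTIME bound of [1] does not extend to all one-clock automata, even if it is relaxed to an arbitrary primitive recursive bound.
3. We prove that the least period has no computable bound in the first class and no primitive recursive bound in the second (Corollary 1).

| Model | SD | SPD |
|---|---|---|
| finite-state, deadlock- and divergence-free | NL-complete [4] | NL-complete [4] |
| weighted over $(\mathbb Q_{\ge0},+)$ | coNP-complete [1] | in 2-EXPTIME [1] |
| one clock, unobservable events allowed | in PSPACE [1] | **Ackermann-hard** |
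| two clocks, two states, one observable event | in PSPACE [1] | **$\Sigma^0_1$-complete** |
| all labeled timed automata | PSPACE-complete [1] | **$\Sigma^0_1$-complete** |

*Table 1. Complexity of verification. The bold entries are proved here.*

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb Z_+$ for the positive integers, $\operatorname{sgn}$ for the sign function and $f^{(m)}$ for the $m$-th iterate of $f$. A *factor* of a word is a contiguous subword. The class $\Sigma^0_1$ consists of the recursively enumerable problems.

### 2.2 The domino problem

A *tile set* is a finite set of unit squares with colored sides. A tiling places translated copies of them on a grid so that touching sides have equal colors.

**Lemma 1 ([15]).** *It is $\Sigma^0_1$-complete to decide whether a given tile set fails to tile some $n\times n$ square.*

This is Berger's theorem, since by compactness a tile set tiles the plane if and only if it tiles every square.

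### 2.3 The class ACK

Let $A_0(m)=m+1$, $A_{k+1}(m)=A_k^{(m+1)}(1)$ and $A(n)=A_n(n)$. The class ACK consists of the languages decided by a deterministic Turing machine in time $A(f(n))$ for some primitive recursive $f$. Hardness refers to primitive recursive many-one reductions. The class is closed under complement, and no ACK-hard problem has a primitive recursive algorithm [16].

### 2.4 Labeled timed automata

We use the model of [1]. A *labeled timed automaton* $\mathcal A$ has finite sets of states, initial states, events, clocks and edges. Each event either has a label or is unobservable. An edge has a source, a target, an event, a set of clocks to reset and a *guard*. A guard is a Boolean combination of comparisons of single clocks with rational constants.

A run starts in an initial state with all clocks at $0$. It alternates between nonnegative delays and edges whose guards hold. Its *observation* lists the labels of its observable edges together with their absolute times.

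For a finite observation $\gamma$, the *current-state estimate* $\mathcal M(\gamma)$ is the set of last states of finite runs with observation $\gamma$ in which no time passes after the last observable edge. For empty $\gamma$, no time may pass at all. We call $\gamma$ *ambiguous* if $|\mathcal M(\gamma)|\ge2$.

We call $\mathcal A$ *deadlock-free* if every finite run extends to an infinite one, and *divergence-free* if it has no cycle of unobservable edges.

## 3 Main results

### 3.1 The definition of strong periodic detectability

**Definition 1 (SPD [1]).** A number $t\in\mathbb Z_+$ is a *period* of $\mathcal A$ if every finite prefix of every infinite run can be extended along that run, by fewer than $t$ observable edges, so that its observation has a singleton estimate. The automaton is *SPD* if it has a period.

A *window of length $t$* consists of $t$ ambiguous prefixes, of consecutive lengths, of one finite observation.

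**Lemma 2.** *Let $\mathcal A$ be deadlock-free and divergence-free. Then $t$ is a period if and only if there is no window of length $t$.*

*Proof.* Every infinite run has an infinite observation, and all finite prefixes of this observation have nonempty estimates. Conversely, every finite observation is a prefix of the observation of an infinite run. So a violation of Definition 1 for $t$ is exactly a window of length $t$. ∎

**Proposition 1.** *Given any labeled timed automaton and $t\in\mathbb Z_+$, it is decidable whether $t$ is a period. Hence SPD belongs to $\Sigma^0_1$.*

*Proof.* The number $t$ is not a period if and only if there are $j\ge0$, $1\le s\le t$ and an infinite run with observation $\gamma$ such that

- the prefixes of $\gamma$ of lengths $j,\dots,j+s-1$ exist and are ambiguous, and
- $s=t$ or $|\gamma|=j+s-1$.

For each $s$, compose $2s+1$ copies of the automaton, with disjoint clocks, synchronized on labels. Copy $0$ produces the infinite run. The finite control guesses the point at which $j$ labels have occurred.

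For $0\le i<s$, the control retires copies $2i+1$ and $2i+2$ after exactly $j+i$ labels. It may do so only if their states differ and no time has passed since the last label, or since the start if there is none. One extra clock checks this. If $s<t$, no further label is allowed after the last retirement.

It remains to ask whether some run retires all $2s$ copies and then continues forever. The region automaton [8] decides this. ∎

### 3.2 Undecidability for two states, two clocks and one event

We encode a tiling in the times of the events. One run checks one pair of adjacent columns, using one clock for each column. All runs stay in the same state while they work, and they report at consecutive events.

#### 3.2.1 Pictures

Fix a tile set $\mathcal T$. Let $\Gamma=\mathcal T\times\{-,0,+\}\times\mathbb Z_2\times\mathbb Z_2$, and let $\#$ be a new symbol. We define relations $H\subseteq\Gamma^2$ and $V\subseteq(\Gamma\cup\{\#\})^2$. For $b=(\tau,\sigma,i,j)$ and $c=(\tau',\sigma',i',j')$:

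- $(b,c)\in H$ if $\tau'$ fits to the right of $\tau$, $\sigma\sigma'\in\{++,\,+0,\,0-,\,--\}$ and $i'=i+1$;
- $(b,c)\in V$ if $\tau'$ fits above $\tau$, $\sigma\sigma'\in\{--,\,-0,\,0+,\,++\}$, $i'=i$ and $j'=j+1$;
- $(\#,b)\in V$ if $\sigma\ne+$, and $(b,\#)\in V$ if $\sigma\ne-$.

A *column* of height $h\ge1$ is a word $c_1\dots c_h\in\Gamma^h$ such that consecutive letters of $\#c_1\dots c_h\#$ are related by $V$. A column $b_1\dots b_h$ *matches* a column $c_1\dots c_h$ if $(b_r,c_r)\in H$ for all $r$. A *picture of width $w$* is a sequence of $w$ columns, each matching the next.

Because of the two parity bits, $V$ is irreflexive and matching columns have no letter in common.

**Lemma 3.** *There is a picture of width $w$ if and only if $\mathcal T$ tiles a $w\times w$ square.*

*Proof.* "if": Decorate the tile in column $i$ and row $r$ with $\operatorname{sgn}(r-i)$, $i\bmod2$ and $r\bmod2$.

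"only if": The signs of a column form a word in $-^*0+^*$. If one column has its $0$ in row $r$, the next column has $-$ in row $r$, so its $0$ is higher. Hence the height is at least $w$, and the picture contains a tiled $w\times w$ square. ∎

#### 3.2.2 The definition of the automaton

Assign distinct numbers $\rho(c)\in\{2,4,8,\dots\}$ to the letters of $\Gamma\cup\{\#\}$, and put $N=2\max\rho$. For letters $b,c$ and an integer $k$, define the even numbers
$$\langle b,c,k\rangle=\rho(c)-\rho(b)+kN,\qquad g(b,c)=\langle b,c,1\rangle .$$
Then $0<g(b,c)<2N$. We have $|\rho(c)-\rho(b)|<N/2$, and a nonzero difference of two powers of two determines both powers. Therefore
$$b\ne c\ \text{ and }\ \langle b,c,k\rangle=\langle b',c',k'\rangle\quad\Longrightarrow\quad(b,c,k)=(b',c',k').\tag{1}$$

A *situation* is either $s_0=(\#,\#,0)$, or a triple $(b,c,k)$ such that $b\ne c$, $k\in\{-1,0,1\}$, and $(b,c)\in H$ if $k=0$. Here $b$ and $c$ are the letters last read in the left and right columns, and the right column is $k$ letters ahead.

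We say that the clocks $x,y$ *store* the situation $s$ if
$$\langle s\rangle<x-y<\langle s\rangle+1.$$
By (1), they store at most one situation. Delays do not change it.

The automaton $\mathcal A_{\mathcal T}$ has states $q_0$ (initial) and $q_1$, clocks $x$ and $y$, and one event, which is observable. Each state has the following edges to $q_0$.

- **Restart.** The guard is true, and both clocks are reset.
- **Begin.** The guard is $0<x<1$, and $y$ is reset.
- **Left.** Let $s=(b,c,k)$ and $s'=(b',c,k-1)$ be situations with $(b,b')\in V$, and put $g=g(b,b')$. There is an edge that resets $x$, with guard
$$x=g\ \wedge\ g-\langle s\rangle-1<y<g-\langle s\rangle.$$
- **Right.** Let $s=(b,c,k)$ and $s'=(b,c',k+1)$ be situations with $(c,c')\in V$, and put $g=g(c,c')$. There is an edge that resets $y$, with guard
$$y=g\ \wedge\ g+\langle s\rangle<x<g+\langle s\rangle+1.$$
- **Idle.** No clock is reset. The guard says that neither clock belongs to $\{1,2,\dots,2N\}$ and that the following condition fails:
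$$x<1\ \wedge\bigvee_{(c,\#)\in V}\bigl(g(c,\#)-1<y<g(c,\#)\bigr).\tag{2}$$

In addition, every right edge with $s'=s_0$ has a copy with target $q_1$. We count these copies as right edges.

The guard of a left or right edge says exactly that the clocks store $s$ and that the clock to be reset equals $g$. After the edge, the clocks store $s'$. After a begin edge they store $s_0$. Initially, and after a restart, they store nothing. The automaton is divergence-free, and the restart edge makes it deadlock-free.

#### 3.2.3 An equivalent condition for a period

**Theorem 1.** *A number $t\in\mathbb Z_+$ is not a period of $\mathcal A_{\mathcal T}$ if and only if $\mathcal T$ tiles a $(t+1)\times(t+1)$ square.*

*Proof.* By Lemmas 2 and 3, it suffices to show that there is a window of length $t$ if and only if there is a picture of width $t+1$.

"if": Let $c^0,\dots,c^t$ be a picture of height $h$, and put $c^i_0=c^i_{h+1}=\#$. Choose $0<\alpha_0<\dots<\alpha_t<1$. Let the events occur at the times
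$$T(i,r)=rN+\rho(c^i_r)+\alpha_i\qquad(0\le i\le t,\ 0\le r\le h+1).$$
These times are distinct, and all events of row $r$ precede all events of row $r+1$. In rows $0$ and $h+1$ the events occur in order of $i$.

Fix $1\le i\le t$, and consider the following run. It restarts at every event up to and including $T(i-1,0)$. It takes the begin edge at the next event, $T(i,0)$. From then until $T(i,h+1)$, it takes left edges at the events of column $i-1$, right edges at those of column $i$, and the idle edge at all others. We check that these edges are enabled.

If $x$ and $y$ were last reset at $T(i-1,r)$ and $T(i,r')$, then $|r'-r|\le1$ and
$$x-y=\langle c^{i-1}_r,\,c^i_{r'},\,r'-r\rangle+\alpha_i-\alpha_{i-1}.$$
The triple is a situation, because the two columns match and have no letter in common. Consecutive events of a column, with letters $b$ and $b'$, are $g(b,b')$ apart. So the left and right edges are enabled.

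At an event of another column, neither clock is an integer. Suppose that (2) holds there for some $c$, and put $g=g(c,\#)$. Then $-g<x-y<2-g$. Since $g$ and all codes are even, the stored situation has code $-g=\langle\#,c,-1\rangle$. By (1), it is $(\#,c,-1)$. This situation arises only at $T(i-1,h+1)$, and the very next event is $T(i,h+1)$, a contradiction. So the idle edges are enabled too.

The edge at $T(i,h+1)$ is a right edge with $s'=s_0$, so the run can end in either state. Hence the last $t$ events give a window.

"only if": Let an observation have event times $T_1\le T_2\le\cdots$. For a time $T$, let $\operatorname{pr}(T)$ be the largest $T'\in\{0,T_1,T_2,\dots\}$ with $T-T'\in\mathbb Z_+$, if there is one.

Suppose that the prefix of length $i$ is ambiguous. Then $i\ge1$, and the $i$-th edge of some run is a right edge with $s'=s_0$. We analyze this run in three steps.

*Step 1: the run reads two matching columns.* Call an edge an *entry* if it is a begin edge, or a left or right edge with $s'=s_0$. Just after an entry, one clock is $0$ and $0<x-y<1$. Hence $y=0$ and $x<1$ at that moment.

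Left and right edges need a stored situation. So the run contains a begin edge that comes after all its restarts. Take the last entry before the $i$-th edge. Only left, right and idle edges follow it.

The component $k$ starts and ends at $0$, so there are equally many left and right edges after this entry. They spell two $V$-paths
$$\#=b_0,b_1,\dots,b_m=\#\qquad\text{and}\qquad\#=c_0,c_1,\dots,c_m=\#.$$
Here $m\ge2$, as $V$ is irreflexive. Since $|k|\le1$, the situation after $2r$ of these edges is $(b_r,c_r,0)$. For $0<r<m$ it differs from $s_0$ by the choice of the entry, so $(b_r,c_r)\in H$. Thus $b_1\dots b_{m-1}$ and $c_1\dots c_{m-1}$ are matching columns.

*Step 2: each column is determined by the time at which it ends.* Consider a left edge after the entry, taken at time $T$ with $x=g$. The clock $x$ was last set to $0$ at time $T-g$, which is $0$ or an event time.

Suppose that an event occurred at time $T-g+j$ for an integer $0<j<g$. It would be read with $x=j\ge1$, and therefore after the entry. It would not reset $x$, so it would be read by an idle or right edge. Both are disabled when $x=j$. Hence $T-g=\operatorname{pr}(T)$. The same argument applies to right edges and $y$.

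By (1) and the irreflexivity of $V$, the number $T-\operatorname{pr}(T)$ determines the pair in $V$ used by the edge. Now start from the time $T$ of the last left or right edge, iterate $\operatorname{pr}$, and decode pairs until one has first component $\#$. This recovers the corresponding column. The procedure depends only on $T$ and the observation, and is the same for both clocks. Denote its result by $\operatorname{col}(T)$.

*Step 3: the two columns end at consecutive events.* Before the $i$-th edge, the clocks store $(\#,c,-1)$, where $c=c_{m-1}$. Only a left edge can produce this situation. Its code is $-g$, where $g=g(c,\#)$.

At the $i$-th edge we have $x<1$ and $y=g$. So any event between the last left edge and the $i$-th edge would be read with $x<1$ and $g-1<y\le g$. This disables the idle edge. Hence the last left edge is the $(i-1)$-th edge of the run.

The three steps show that $\operatorname{col}(T_{i-1})$ matches $\operatorname{col}(T_i)$ whenever the prefix of length $i$ is ambiguous. A window with prefix lengths $j,\dots,j+t-1$ therefore gives the picture $\operatorname{col}(T_{j-1}),\dots,\operatorname{col}(T_{j+t-1})$ of width $t+1$. ∎

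**Theorem 2.** *Verifying SPD of labeled timed automata is $\Sigma^0_1$-complete. It remains so for deadlock-free automata with two states, two clocks and a single, observable event.*

*Proof.* By Theorem 1, $\mathcal A_{\mathcal T}$ is SPD if and only if $\mathcal T$ fails to tile some square. Lemma 1 gives hardness, and Proposition 1 gives membership. ∎

An automaton with one state is always SPD, so two states are necessary.

### 3.3 The complexity lower bound for one clock

With one clock, a run can follow only one fractional part of time. We first isolate what a family of such runs can check.

#### 3.3.1 The definition of specifications

A *data word* over a finite alphabet $\Omega$ is a sequence $w=(a_1,p_1)\dots(a_n,p_n)$ with letters $a_i\in\Omega$ and data $p_i\in\mathbb R$. If $n\ge1$, its *view* is
$$(a_1,0)\,(a_2,\operatorname{sgn}(p_2-p_1))\cdots(a_n,\operatorname{sgn}(p_n-p_1)).$$

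**Definition 2.** A *specification* is a regular language $F\subseteq(\Omega\times\{-1,0,1\})^+$ of forbidden views, given by a finite automaton. A data word is *$F$-legal* if none of its nonempty factors has its view in $F$. The specification is *bounded* if the lengths of its legal words are bounded.

Legality is preserved by taking factors and by order-preserving changes of the data.

#### 3.3.2 From specifications to one-clock automata

**Lemma 4.** *From a specification $F$ one can construct, in elementary time, a deadlock-free and divergence-free one-clock automaton $\mathcal A_F$ that is SPD if and only if $F$ is bounded. If $F$ has a legal word of length $n\ge1$, then $\mathcal A_F$ has a window of length $3n-1$.*

*Proof.* Let $D=(Z,\delta,z_0,Z_f)$ be a complete deterministic finite automaton that accepts the words whose reversal begins with sign $0$ and has no prefix in $F$.

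Call an index $j$ of a data word $(a_1,p_1)(a_2,p_2)\cdots$ *good* if, for some real $p$, $D$ accepts
$$(a_1,\operatorname{sgn}(p_1-p))\cdots(a_j,\operatorname{sgn}(p_j-p)).\tag{3}$$
Necessarily $p=p_j$. If the reversal of a data word is legal, then all its indices are good. If all indices in an interval are good, then the reversal of that factor is legal.

Fix a bijection $\kappa:Z\to\{3,6,\dots,3|Z|\}$, put $N=3|Z|+3$, and let $J_z$ be the guard $\kappa(z)-1<x<\kappa(z)+1$.

The states of $\mathcal A_F$ are $\iota,f,h_1,h_1',h_2,h_2',\bot$ and the elements of $Z$ and $Z\times Z$. The initial states are $\iota$ and $f$. The labels are the letters of $\Omega$ and three new symbols $\mathsf u,\mathsf v,\mathsf{stop}$. Table 2 lists the edges.

| Source | Target | Label | Guard | Reset |
|---|---|---|---|---|
| $\iota$ | $z_0$ | none | true | yes |
| $f$ | $h_1$ | $\mathsf u$ | true | yes |
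| $z$ | $h_1$ | $\mathsf u$ | $J_z$ | no |
| $z\in Z_f$ | $h_1'$ | $\mathsf u$ | $J_z$ | no |
| $h_1$ | $h_2$ | $\mathsf v$ | true | no |
| $h_1$ | $h_2'$ | $\mathsf v$ | $x<1$ | no |
| $h_2$ | $f$ | $a$ | $x<1$ | no |
| $h_2$ | $(z,\delta(z,(a,\sigma)))$ | $a$ | $J_z\wedge\operatorname{sgn}(x-\kappa(z))=\sigma$ | no |
| $(z,z')$ | $z'$ | none | $x=N+\kappa(z)-\kappa(z')$ | yes |
| any state | $\bot$ | $\mathsf{stop}$ | true | no |

*Table 2. The edges of $\mathcal A_F$, for $z,z'\in Z$, $a\in\Omega$ and $\sigma\in\{-1,0,1\}$.*

The automaton is deadlock-free and divergence-free. No observation containing $\mathsf{stop}$ is ambiguous. Every other observation is a sequence of *blocks* $\mathsf u\mathsf v a_1,\ \mathsf u\mathsf v a_2,\dots$, the last of which may be incomplete.

A *data run* starts in $\iota$ and passes through block $j$ along
$$z_{j-1}\to h_1\to h_2\to(z_{j-1},z_j)\to z_j.$$
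In $h_1$ and $h_2$, the state of $D$ is held only in the clock. Write the time of the first reset as $N+p-\kappa(z_0)$. By induction, the last reset before block $j$ occurs at time
$$jN+p-\kappa(z_{j-1}).\tag{4}$$
If $a_j$ occurs at time $jN+p_j$, then $x-\kappa(z_{j-1})=p_j-p$ at that moment. So $z_j$ is the state of $D$ after reading (3).

*From legal words to windows.* Let $(a_1,p_1)\dots(a_n,p_n)$ be the reversal of a legal word, with its data scaled into $(0,\frac12)$. Place the three labels of block $j$ at the times
$$jN+p_j-0.2,\qquad jN+p_j-0.1,\qquad jN+p_j.$$
One run cycles through $f,h_1,h_2$. There is also a data run for every $p\in(0,\frac12)$. Indeed, the time (4) lies strictly before block $j$ and after block $j-1$, and $|x-\kappa(z_{j-1})|<1$ throughout block $j$.

After each $\mathsf v$, the estimate contains $h_2$ and $h_2'$. After each $a_j$, it contains $f$ and a state in $Z\times Z$. After the $\mathsf u$ of block $j+1$, for $j\ge1$, it contains $h_1$ and $h_1'$, because $j$ is good. So all prefixes of length at least $2$ are ambiguous. They form a window of length $3n-1$.

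*From windows to legal words.* Suppose that a window covers the complete blocks $j_0,\dots,j_1$. The estimate after a label $\mathsf v$ is contained in $\{h_2,h_2'\}$. So some run reaches $h_2'$ in block $j_1$.

A run that enters $h_1$ from $Z$ has $x>2$ for the rest of that block. Hence a run that uses a guard $x<1$ in some block entered that block from $f$. Every edge into $f$ also has the guard $x<1$. So our run has cycled through $f,h_1,h_2$ from the start. It follows that **every block before $j_1$ lasts less than one time unit**.

For $j<j_1$, define $p_j$ so that $a_j$ occurs at time $jN+p_j$. Let $j_0\le j<j_1$. The estimate after the $\mathsf u$ of block $j+1$ is ambiguous, so some run reaches $h_1'$ there from a state in $Z_f$.

This run read $a_j$ under a guard $J_z$, and so with $x>2$. Since block $j$ lasts less than one unit, the run did not enter it from $f$. It entered from some $\tilde z\in Z$. The guards $J_{\tilde z}$ and $J_z$ give $|\kappa(\tilde z)-\kappa(z)|<3$, so $\tilde z=z$.

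Repeating this argument for the earlier blocks shows that the run is a data run. Hence $j$ is good. We obtain a legal word of length $j_1-j_0$.

Thus windows have bounded length if and only if legal words do, and Lemma 2 completes the proof. ∎

#### 3.3.3 Bounded specifications with long legal words

**Lemma 5.** *There is a primitive recursive construction of bounded specifications $G_n$ whose longest legal words have length $B_n\ge3A(n)+18$.*

*Proof.* We define specifications $F_k$ over alphabets $\Omega_k$, each with a distinguished *separator* $\dagger_k$. A word over $\Omega_k$ is *$d$-dense* if it has no $d+1$ consecutive letters other than $\dagger_k$. Let $\beta_k(d)$ be the supremum of the lengths of the $d$-dense $F_k$-legal words. This is nondecreasing in $d$. We prove by induction on $k$ that
$$2d+1\le\beta_k(d)<\infty,\qquad\beta_{k+1}(3m)\ge\beta_k^{(m)}(0).\tag{5}$$

Let $\Omega_0=\{o,\dagger_0\}$, and let $F_0$ forbid two occurrences of $\dagger_0$. Then $\beta_0(d)=2d+1$.

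*The definition of $F_{k+1}$.* The alphabet $\Omega_{k+1}$ consists of $\Omega_k$ and four new letters: two brackets, a reset letter $\circ$, and $\dagger_{k+1}$. Below, brackets and $\circ$ always mean the new ones. A *round* is a word
$$[\,a_1\,]\,[\,a_2\,]\cdots[\,a_m\,]\,\dagger_{k+1}\qquad\text{with}\qquad a_1\dots a_m\in(\Omega_k\setminus\{\dagger_k\})^*\ \dagger_k\ \circ^*.$$
We call each $[\,a_i\,]$ a *triple*. A data word is to be $F_{k+1}$-legal exactly when the following conditions hold.

(a) Its letters form a factor of a concatenation of rounds.

(b) Two consecutive positions, neither carrying $\dagger_{k+1}$, have strictly increasing data.

(c) If a bracket is followed by at least two occurrences of $\dagger_{k+1}$, then the same bracket occurs with the same datum between the first two of them.

(d) Let a position carry a letter of $\Omega_k$ and the datum $p$. Call a later triple *relevant* if the datum of its opening bracket is less than $p$ and that of its closing bracket is greater than $p$. List the given position and then the middle positions of the relevant triples, stopping before the first $\circ$. No nonempty prefix of this list has its view in $F_k$.

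Every violation is witnessed by a factor, and a finite automaton can recognize the views of the witnessing factors. Condition (a) concerns only letters. In (b)–(d), all data are compared with the datum at the first position of the factor. For (d), the automaton identifies the relevant triples from the signs of their brackets. It passes the first position and their middle positions to the automaton for $F_k$. Thus $F_{k+1}$ is obtained from $F_k$ in elementary time.

*Uniform words.* Put $\lambda_m=\beta_k^{(m)}(0)$. By the induction hypothesis, this sequence is finite-valued and increasing, and $\lambda_m\ge2^m-1$.

Call a concatenation of rounds *$m$-uniform* if it satisfies (b) and all its rounds have $m$ triples and the same bracket data. We claim that the maximum number of rounds in a legal $m$-uniform word is $\lambda_m$.

Regard such a word as an array with one row per round and $m$ tracks. Track $i$ consists of the middle positions of the $i$-th triples. The brackets define $m$ disjoint intervals, and the data of track $i$ lie in the $i$-th interval. So the triples relevant to an entry are exactly the later triples of its own track. Conditions (a)–(c) hold automatically. Therefore the array is legal if and only if every $\circ$-free stretch of every track is $F_k$-legal.

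We prove the claim by induction on $m$. For $m=0$ there is no round, and $\lambda_0=0$. Let $m\ge1$. Track 1 contains no $\circ$, so it is $F_k$-legal. Take any stretch of rows in which track 1 has no $\dagger_k$, and delete track 1. The result is a legal array with $m-1$ tracks, so it has at most $\lambda_{m-1}$ rows. Thus track 1 is $\lambda_{m-1}$-dense, and there are at most $\beta_k(\lambda_{m-1})=\lambda_m$ rows.

Conversely, put a longest $\lambda_{m-1}$-dense $F_k$-legal word on track 1, with its data scaled into the first interval. In its $\dagger_k$-rows, put $\circ$ on all other tracks. Fill each remaining maximal stretch of rows with an initial segment of a fixed longest legal array on the other $m-1$ intervals. The rows of $\circ$ separate these segments, so the whole array is legal. This proves the claim.

*Proof of (5).* An $m$-uniform word is $3m$-dense, so $\beta_{k+1}(3m)\ge\lambda_m$.

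For $m=d+2$ there is a legal $m$-uniform word with at least two rounds. Its factor of length $2d+1$ centered at the first $\dagger_{k+1}$ shows that $\beta_{k+1}(d)\ge2d+1$.

Now take any $d$-dense $F_{k+1}$-legal word, and consider the complete rounds that follow its first separator. Each has at most $d$ triples. By (c), the brackets of each round recur, with their data, in the next. So the number of triples never decreases, and consecutive rounds with equally many triples have the same bracket data. The rounds therefore split into at most $d$ uniform groups, each with at most $\lambda_d$ rounds. Hence
$$\beta_{k+1}(d)\le(d+1)(d\lambda_d+2)<\infty.$$

*Growth.* We show that $\beta_k(3m+18)\ge3A_k(m)+18$ for all $k$ and $m$. This is clear for $k=0$. By (5), $\beta_k^{(5)}(0)\ge31\ge3\cdot1+18$. Applying the induction hypothesis $m+1$ times gives
$$\beta_{k+1}(3m+18)\ge\beta_k^{(m+6)}(0)\ge\beta_k^{(m+1)}(3\cdot1+18)\ge3A_k^{(m+1)}(1)+18=3A_{k+1}(m)+18.$$

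Finally, obtain $G_n$ from $F_n$ by also forbidding $3n+19$ consecutive letters other than $\dagger_n$. Then $B_n=\beta_n(3n+18)$. ∎

#### 3.3.4 The lower bound

**Theorem 3.** *Verifying SPD is ACK-hard for deadlock-free and divergence-free labeled timed automata with one clock, where unobservable events are allowed.*

*Proof.* Let $L\in\mathrm{ACK}$ be decided by a deterministic machine $M$, with one one-way infinite tape, in time $A(f(|w|))$ for a primitive recursive $f$. Given an input $w$, put $n=\max(f(|w|),|w|)$. We construct a specification $F$ that is unbounded if and only if $M$ accepts $w$.

A *snapshot* of length $m\ge1$ is a word with two tracks. One track holds a configuration of $M$ on $m$ cells, and the other holds a counter $1^j0^{m-j}$. Let $\Theta$ be the alphabet of snapshots. Let $R$ relate two snapshots of equal length in either of the following cases.

- *Step:* the second configuration follows from the first by one step of $M$, and $j$ increases by one.
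- *Restart:* the first configuration is accepting, the second is the initial configuration for $w$, and the new counter has $j=0$.

Written letter by letter, $R$ is a regular language over $\Theta\times\Theta$.

On snapshots of length $m$, at most $m$ steps can occur in a row. So an $R$-path with $2m+2$ transitions contains two restarts. Between two successive restarts lies an accepting computation of $M$ on $w$. Conversely, if $M$ accepts $w$, there is an infinite $R$-path on snapshots of length $B_n$, since $B_n$ exceeds both $|w|$ and the running time.

The alphabet of $F$ is the disjoint union of $\Theta\times\Theta$, $\Omega_n$ and $\{\diamond\}$. A *sweep* of size $m$ is a word
$$c_1y_1c_2y_2\cdots c_my_m\,\diamond\qquad\text{with}\qquad c_1\dots c_m\in R,\quad y_1,\dots,y_m\in\Omega_n.$$
Legality is defined by the following conditions.

(i) The letters form a factor of a concatenation of sweeps.

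(ii) In every $\diamond$-free factor, the positions with letters in $\Theta\times\Theta$ have strictly increasing data.

(iii) In every $\diamond$-free factor, the positions with letters in $\Omega_n$ form a $G_n$-legal word.

(iv) If a letter $(\theta,\theta')$ with datum $p$ is followed by at least two occurrences of $\diamond$, then some letter $(\theta',\theta'')$ occurs with datum $p$ between the first two of them.

As in Lemma 5, the violations are described by a regular set $F$ of views.

Suppose that $M$ accepts $w$. Write the transitions of the infinite $R$-path as sweeps of size $B_n$. In every sweep, use the same increasing data for the $c_i$ and the same longest $G_n$-legal word for the $y_i$. Every finite prefix is legal, so $F$ is unbounded.

Suppose that $F$ is unbounded. By (i) and (iii), the $\diamond$-free factors of a legal word have length at most $2B_n+1$, and its complete sweeps have size at most $B_n$. By (ii) and (iv), these sizes never decrease. So a sufficiently long legal word contains $2B_n+2$ consecutive sweeps of the same size $m\le B_n$.

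By (ii) and (iv) again, these sweeps use the same data for the $c_i$, and the second snapshot of each sweep is the first snapshot of the next. They form an $R$-path with at least $2m+2$ transitions. Hence $M$ accepts $w$.

By Lemma 4, $\mathcal A_F$ is SPD if and only if $w\notin L$. The construction is primitive recursive, and ACK is closed under complement. ∎

**Corollary 1.** *The least period of an SPD automaton is not bounded by any computable function of its size in the two-state, two-clock, one-event class of Theorem 2. It is not bounded by any primitive recursive function of its size in the one-clock class of Theorem 3.*

*Proof.* In the first class, a computable bound and Proposition 1 would make SPD decidable, contrary to Theorem 2.

In the second class, consider $\mathcal A_{G_n}$. Its size is primitive recursive in $n$. By Lemmas 2, 4 and 5, it is SPD and its least period is at least $3B_n>A(n)$. ∎

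**Remark 1.** The runs that we constructed to produce windows take their edges at strictly increasing times. In both constructions, every finite run also extends to a run along which time diverges. So both lower bounds remain valid if simultaneous events or Zeno runs are excluded.

## 4 Conclusion

We settled the decidability of the one notion of detectability of labeled timed automata left open in [1]. Strong periodic detectability is $\Sigma^0_1$-complete, already for two states, two clocks and one observable event, although any prescribed period can be verified. With one clock and unobservable events, the problem is Ackermann-hard, in contrast to the elementary bound for weighted automata.

Two questions remain open here. The first is whether SPD is decidable for one clock. The second is whether the Ackermann lower bound holds when all events are observable.
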